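# Stability in probability for all noise delays and the mean square threshold of a scalar stochastic delay equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar stochastic differential equation is studied that has an exponentially stable linear delayed drift, a nonlinearity of order higher than one, and $m$ independent multiplicative noises, each with its own delay. For constant coefficients the linear part is exponentially mean square stable exactly when a number $\rho$, which does not depend on the noise delays, is less than one. Is $\rho=1$ also the threshold of stability in probability for all noise delays? The answer depends on $m$. For $m\le2$ it is always negative: stability persists up to $\rho=1+\varepsilon_0$, with a non-explicit $\varepsilon_0>0$ determined by the drift. For $m=1$ the result extends to bounded time varying coefficients and improves Shaikhet's multi-condition of stability. For noises of equal intensity the answer is positive for every such drift if $m\ge5$, for the drift without delay if $m\ge4$, and for the drift $ax(t-h)$ with $ah$ slightly below $\pi/2$ if $m\ge3$. For constant coefficients the threshold never exceeds $3.563$.

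## 1. Introduction

Conditions for stability in probability of nonlinear stochastic delay equations are usually derived from mean square stability of the linear part [16]. In [17] a whole family of such conditions, called a multi-condition, is found for a scalar equation with the noise term $\sigma(t)x(t-\tau)dw(t)$. For constant coefficients none of the resulting explicit conditions contains $\tau$, so each of them gives stability for all $\tau$ at once.

For a single $\tau$, mean square stability can be far from necessary. The equation $dx+ax\,dt+\sigma x\,dw=0$, $a>0$, is stable in probability for every $\sigma$. But here the noise is proportional to the present state, and one may expect the effect to vanish for long delays. This paper asks whether the mean square threshold becomes exact when stability in probability is required *for all noise delays*.

The equation of [17] is taken with $m$ noise terms:
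$$
\begin{gathered}
dx(t)+\big(\mathcal A(t,x_t)+g(t,x_t)\big)dt+\sum_{j=1}^m\sigma_j(t)x(t-\tau_j)\,dw_j(t)=0,\\
\mathcal A(t,x_t)=\sum_{i=0}^la_i(t)x(t-h_i)+\sum_{i=1}^l\int_{t-h_i}^tb_i(s)x(s)\,ds,\\
|g(t,\varphi)|\le\int_{-h}^0|\varphi(s)|^\alpha dG(s),\qquad\alpha>1,\qquad G=\int_{-h}^0dG(s)<\infty .
\end{gathered}\tag{1.1}
$$
The coefficients are bounded and measurable, $0\le h_i\le h$, $\tau_j\ge0$, and $w=(w_1,\dots,w_m)$ is a standard $\mathfrak F_t$-Wiener process. The functional $g$ is measurable and locally Lipschitz in $\varphi$, uniformly on bounded time intervals. The initial function $\phi$ is $\mathfrak F_0$-measurable and continuous on $[-H,0]$, where $H=\max(h,\tau_1,\dots,\tau_m)$. Its supremum norm is $\|\phi\|_0$.

We call $\mathcal A$ the *drift*. Let $r(t,s)$ be the fundamental solution of $\dot x+\mathcal A(t,x_t)=0$, with $r(s,s)=1$ and $r(t,s)=0$ for $t<s$. It is assumed throughout that
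$$|r(t,s)|\le Me^{-\gamma(t-s)},\qquad\gamma>0.\tag{1.2}$$
Put
$$\rho=\sup_{s\ge0}\sum_{j=1}^m\int_s^\infty\sigma_j^2(t+\tau_j)\,r^2(t,s)\,dt .\tag{1.3}$$
For constant coefficients $r(t,s)=r(t-s)$ and $\rho=\|r\|_2^2\sum\sigma_j^2$. The linear part of (1.1) is then exponentially mean square stable if and only if $\rho<1$. This is proved in [1] for $m=1$, and the same renewal argument applies to any $m$.

**Definition 1.1.** The zero solution of (1.1) is *stable in probability* if, for each $\varepsilon>0$, the probability $\mathbf P\{\sup_{t\ge0}|x(t)|>\varepsilon\}$ tends to zero as $\delta_0\to0$, uniformly over initial functions with $\|\phi\|_0\le\delta_0$ a.s.

**Definition 1.2.** Let the coefficients be constant. Fix the drift, $g$ and the shares $p_j=\sigma_j^2/\sum_i\sigma_i^2>0$. The *threshold* $\rho_*$ is the supremum of those $\rho'$ for which the zero solution is stable in probability for all $\rho<\rho'$ and all $\tau_1,\dots,\tau_m\ge0$.

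The following is proved below for constant coefficients and every $g$.

| Noises | Drift satisfying (1.2) | Threshold |
|---|---|---|
| any $m$, any shares | any | $1\le\rho_*\le2e^{\gamma_E}=3.562\ldots$ |
| $m\le2$, any shares | any | $\rho_*>1$ |
| $m\ge3$, equal shares | $ax(t-h)$, $ah$ close to $\pi/2$ | $\rho_*=1$ |
| $m\ge4$, equal shares | $ax(t)$ | $\rho_*=1$ |
| $m\ge5$, equal shares | any | $\rho_*=1$ |

Here $\gamma_E$ is Euler's constant. Thus three is the least number of noises for which the mean square threshold can be exact.

The exact criteria in [1, 2] concern the mean square. Almost sure growth rates for particular equations with a given delay are studied in [12, 15], and their scaling for long delays is discussed in [19]. These works do not address the threshold $\rho_*$.

In physics, long delays are known to act as space dimensions [18], and Lyapunov vectors of delay systems have been related to interface growth [14]. This suggests comparing (1.1) with a directed polymer in dimension $1+m$. For lattice polymers with positive weights, the typical growth rate is strictly below the mean one for $m=1$ [8] and $m=2$ [11]. For $m\ge3$ the two rates agree when the disorder is weak [4]. These theorems do not apply to (1.1): its weights have signs, its geometry changes with the delays, and the estimates have to be uniform in the delays.

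Several ideas are nevertheless borrowed from that theory. They are the link between decay and overlap [5, 7], the use of a large Green function to amplify the overlap [6], coarse graining of a fractional moment [11], and the second moment method [4] combined with concentration [5].

## 2. Stability in the mean of the linear equation

Put $u_j(t)=-\sigma_j(t)x(t-\tau_j)$. Let $x^0$ solve $\dot x+\mathcal A(t,x_t)=0$ with the initial function $\phi$. By variation of constants,
$$x(t)=x^0(t)-\int_0^tr(t,s)g(s,x_s)\,ds+\int_0^tr(t,s)\,u(s)\cdot dw(s).\tag{2.1}$$
So the vector $u$ satisfies an equation of the form
$$u=f+\mathcal Ku,\qquad(\mathcal Ku)(t)=\int_0^tK(t,s)\,\big(u(s)\cdot dw(s)\big),\qquad K_j(t,s)=-\sigma_j(t)r(t-\tau_j,s).\tag{2.2}$$
In this section $f$ is any progressively measurable process that is square integrable on each $\Omega\times[0,t]$. Two cases are treated together:

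* **(A)** $m=1$, and the coefficients may vary in time;
* **(B)** $m=2$, the coefficients are constant, $\tau_1\ge\tau_2$, and $\sigma_1^2\ge p(\sigma_1^2+\sigma_2^2)>0$ for a given $p>0$.

Positive constants $c,C$ depend only on the drift, a bound for $|\sigma_j|$, and $p$. **They never depend on the $\tau_j$.**

Put $\|u\|_*=\mathbf E\sum_{k\ge0}\|u\|_{L^2[k,k+1]}$. Split the stochastic integrals over unit intervals and apply the Burkholder–Davis–Gundy (BDG) inequality in each space $L^2[k,k+1]$. By (1.2), for any $m$,
$$\|\mathcal Ku\|_*+\Big\|\int_0^\cdot r(\cdot,s)\,u(s)\cdot dw(s)\Big\|_*\le C\|u\|_* .\tag{2.3}$$

**Theorem 2.1.** *In cases (A) and (B), if $\rho\le1$, then the solution of (2.2) satisfies $\|u\|_*\le C\|f\|_*$.*

The point is that $\rho=1$ is allowed and that $C$ is uniform in the delays. Four lemmas precede the proof. Until its last step, $\rho\le1$ and $f\in L^2(0,\infty)$ is deterministic.

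The function $|K(t,s)|^2$ is the transition density from $s$ to $t$ of an increasing Markov chain, which may be killed. Put
$$P\psi(s)=\int|K(t,s)|^2\psi(t)\,dt,\qquad U=\sum_{i\ge0}P^i .$$
Thus $U1_W(s)$ is the expected number of visits to $W$. Define
$$u^t(y)=f(y)+\int_0^tK(y,s)\,\big(u(s)\cdot dw(s)\big),\qquad V_\psi(t)=\int_t^\infty\psi(y)|u^t(y)|^2dy .$$
The process $u^t$ is an $L^2$-valued martingale, and $u^t(y)=u(y)$ for $y<t$. After time $t$, the process $u$ solves (2.2) restarted with the $\mathfrak F_t$-measurable forcing $u^t1_{[t,\infty)}$. For bounded $\psi$, Itô's formula gives
$$dV_\psi=(P\psi-\psi)|u|^2dt+2z_\psi\,u\cdot dw,\qquad z_\psi(t)=\int\psi(y)K(y,t)\cdot u^t(y)\,dy.\tag{2.4}$$
Hence $V=V_1$ is a supermartingale. For a bounded set $W$ and a bounded stopping time $\zeta$, the choice $\psi=U1_W$ gives
$$\mathbf E\Big[\int_{W\cap[\zeta,\infty)}|u|^2\,\Big|\,\mathfrak F_\zeta\Big]=V_{U1_W}(\zeta).\tag{2.5}$$

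Put $\theta=\lceil\tau_1\rceil+\theta_0$, where the integer constant $\theta_0\ge1$ is chosen in Lemma 2.1. The intervals $\Pi_n=[n\theta,(n+1)\theta)$ are called *periods*. For $R\ge1$ let
$$D_R=\Big\{\sum_{j=1}^mi_j\tau_j+y:\ i_j\in\mathbb Z,\ |i_j|\le R,\ |y|\le R\Big\}.$$
Clearly $D_R+D_{R'}\subset D_{R+R'}$. For $A\ge1$ the set $D_{AR}$ is covered by $CA^3$ translates of $D_R$.

Also, a translate of $D_R$ meets at most $CR^m$ unit intervals $[k,k+1)$ of a given period. Indeed, let $m=1$. If $\tau_1<R$, the period has length at most $CR$. If $\tau_1\ge R$, at most $C$ values of $i_1$ contribute. For $m=2$, sum over $i_2$.

**Lemma 2.1.** *There are constants $\theta_0$ and $L\ge1$, and real numbers $c_n$ which may depend on the equation, such that:*

1. *$U1_{\Pi_n}\le L$;*
2. *for $d\ge1$, the chain jumps from $[0,n\theta)$ to $[(n+d)\theta,\infty)$ with probability at most $4^{-d}$;*
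3. *for $s\in\Pi_i$, $n\ge0$ and $A\ge1$, the chain started at $s$ makes on average at most $Ce^{-cA}$ visits to*
$$\Pi_{i+n}\setminus\big(s+c_n+D_{A(n+1)^{1/m}}\big).$$

*Proof.* Each step has the form $\tau_j+\xi$ with $\xi\ge0$. It suffices to treat a chain without killing whose density dominates $|K|^2$. In case (A) give the missing mass to $\xi$ uniform on $[0,1]$. In case (B) normalize the density.

Given the past, $\xi$ has density at most $Ce^{-2\gamma\xi}$. So $\xi\ge c$ with conditional probability at least $1/2$, and a unit interval is visited at most $C$ times on average. Summing over the unit intervals to the left of $n\theta$ bounds the probability in 2 by $Ce^{-2\gamma d\theta_0}$. Fix $\theta_0$ so that 2 holds.

Each step is at least $c\theta$ with conditional probability at least $c$. This gives 1. It also shows that the chain passes beyond $\Pi_{i+n}$ within $A(n+1)$ steps, except with probability $Ce^{-cA}$.

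In case (A), the sum of the $\xi$'s in these steps is at most $CA(n+1)$, except with probability $Ce^{-cA}$. All visits to $\Pi_{i+n}$ then lie in $s+D_{CA(n+1)}$, and we take $c_n=0$.

In case (B), let $Y_k\in\mathbb Z^2\times\mathbb R$ record the numbers of steps of each type and the sum of the $\xi$'s after $k$ steps. This is a random walk with some mean increment $\bar Y$, and the chain is at $s+Y_k\cdot(\tau_1,\tau_2,1)$. Its mean step $\bar\tau$ is at least $c\theta$. By the maximal Bernstein inequality, except with probability $Ce^{-cA}$,
$$|Y_k-k\bar Y|\le A\sqrt{n+1}\quad\text{for all }k\le A(n+1).$$
At a visit to $\Pi_{i+n}$ we then have $|k\bar\tau-n\theta|\le C\theta A\sqrt{n+1}$, so $|Y_k-(n\theta/\bar\tau)\bar Y|\le CA\sqrt{n+1}$. Round $(n\theta/\bar\tau)\bar Y$ to an integer vector, and let $c_n$ be its scalar product with $(\tau_1,\tau_2,1)$.

In both cases, rescale $A$ and multiply the exceptional probability by $L$ to obtain 3. ∎

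Let $1/\delta$ be a positive integer, and call $J_k=[k\delta,(k+1)\delta)$ a *cell*. Write $\mathbf E_k=\mathbf E[\,\cdot\,|\mathfrak F_{k\delta}]$ and
$$e_k=\int_{J_k}|u|^2,\qquad\beta_k=\int_{J_k}|u^{k\delta}|^2 .$$
Note that $\beta_k$ is $\mathfrak F_{k\delta}$-measurable.

**Lemma 2.2.** *The constant $\delta$ can be fixed so that $\mathbf E_ke_k^2\le C\beta_k^2$ and*
$$\mathbf E_k\min\Big(\int_{J_k}z_\psi^2|u|^2,\ \beta_k^2\Big)\ge c\beta_k^2$$
*whenever $0\le\psi\le L$ and $P\psi(s_*)\ge1/4$ for some $s_*\in J_k$.*

*Proof.* Condition on $\mathfrak F_{k\delta}$ and put $v=u^{k\delta}$. Since $K$ is bounded, BDG gives, for $i=1,2,4$,
$$\Big\|\,\Big\|\int_{J_k}K(\cdot,s)\,(u\cdot dw)\Big\|_{L^2(J_k)}\Big\|_{L^i(\Omega)}\le C\sqrt\delta\,\|e_k^{1/2}\|_{L^i(\Omega)}.\tag{2.6}$$
Take $C\sqrt\delta\le1/2$. On $J_k$ the inner integral equals $u-v$, so the first claim follows after localization. For the second we may assume $\beta_k=1$. Then $\mathbf E\int_{J_k}|u-v|^2\le C\delta$.

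For $s<s'\le s+1$ we have
$$\|K(\cdot,s)-K(\cdot,s')\|_2^2\le C(s'-s).$$
Indeed, $r(\cdot,s)-r(\cdot,s')$ is bounded on $[s,s']$. After $s'$ it solves the deterministic equation with an initial value of order $s'-s$ and a history of $L^1$ norm of the same order. So there it is at most $C(s'-s)e^{-\gamma(t-s)}$ in absolute value.

Consequently $\int\psi K(\cdot,s)\cdot K(\cdot,s')=P\psi(s_*)+O(\sqrt\delta)$ for $s,s'\in J_k$. Therefore $z_\psi(s)$ is within $C\sqrt\delta$ in $L^2(\Omega)$ of the Gaussian variable
$$\int\psi\,K(\cdot,s)\cdot v+P\psi(s_*)\int_{k\delta}^sv\cdot dw .$$
Its variance is at least $1/32$ once $\int_{k\delta}^s|v|^2\ge1/2$. Hence the variable $Y=\int_{J_k}\min(z_\psi^2,1)|v|^2\le1$ satisfies $\mathbf EY\ge c_0-C\sqrt\delta$, with an absolute constant $c_0>0$. Finally, $|u|^2\ge\frac12|v|^2-|u-v|^2$ gives
$$\min\Big(\int_{J_k}z_\psi^2|u|^2,1\Big)\ge\frac Y2-\int_{J_k}|u-v|^2 .$$
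Take expectations and choose $\delta$ small. ∎

From now on $\delta$ is fixed. Using cells instead of unit intervals changes $\|\cdot\|_*$ by a bounded factor.

**Lemma 2.3.** *Let $\lambda>0$.*

*(a) Let $X$ be a continuous vector martingale on a finite interval, with deterministic initial value $X_0$, terminal value $X_1$ and total quadratic variation $\langle X\rangle$, summed over the coordinates. Then*
$$\mathbf E\min(|X_0|^2+\langle X\rangle,\lambda^2)\le4\,\mathbf E\min(|X_1|^2,\lambda|X_1|).$$

*(b) Let $k$ range over a finite deterministic set, and let $\xi_k\ge0$ satisfy $\mathbf E_k\min(\xi_k,\beta_k^2)\ge c\beta_k^2$. Then*
$$\mathbf E\min\Big(\sum e_k^2,\lambda\Big)\le C\,\mathbf E\min\Big(\sum\xi_k,\lambda\Big).$$

*Proof.* (a) Let $\Phi(y)=|y|^2$ for $|y|\le\lambda$ and $\Phi(y)=2\lambda|y|-\lambda^2$ otherwise. This function is convex and at most $2\min(|y|^2,\lambda|y|)$. If $|X_0|\ge\lambda$, use Jensen's inequality. Otherwise let $\zeta$ be the first time when $|X|=\lambda$, or the terminal time if there is none. The left side is at most
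$$|X_0|^2+\mathbf E\langle X\rangle_\zeta+\lambda^2\mathbf P\{|X_\zeta|=\lambda\}\le2\mathbf E\Phi(X_\zeta)\le2\mathbf E\Phi(X_1).$$

(b) Let $S_k=\sum_{i\le k}\beta_i^2$ over the given set, and let $S$ be the full sum. The increments $d_k$ of $\min(S_k,\lambda)$ are $\mathfrak F_{k\delta}$-measurable and lie in $[0,\beta_k^2]$. So $\mathbf E_k\min(\xi_k,d_k)\ge cd_k$, and
$$\mathbf E\min\Big(\sum\xi_k,\lambda\Big)\ge\mathbf E\sum\min(\xi_k,d_k)\ge c\,\mathbf E\min(S,\lambda).$$
On the other hand, $\min(\sum e_k^2,\lambda)\le\sum e_k^21_{\{S_k\le\lambda\}}+\lambda1_{\{S>\lambda\}}$. By Lemma 2.2 this has expectation at most $C\mathbf E\min(S,\lambda)$. ∎

The next lemma is the main step. For a widely spread forcing, it bounds the loss of $\mathbf EV^{1/2}$ from below by a quantity that grows exponentially in the number of periods.

**Lemma 2.4.** *There are constants $c>0$ and $\ell\in\mathbb N$, and numbers $\lambda_*(d,q)>0$ independent of the delays, with the following property. Let $d,q\ge1$ be integers and let $t_0$ be a multiple of $\theta$. Let $f$ vanish before $t_0$ and $\|f\|_2=1$. Then*
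$$1-\mathbf EV^{1/2}\big(t_0+(d+q\ell)\theta\big)\ge c\,2^q\min\big(I,\lambda_*(d,q)\big),\qquad I=\sum_{J_k\subset[t_0,t_0+d\theta)}\|f\|^4_{L^2(J_k)} .$$

*Proof.* The integer $\ell$ is chosen in Step 3, and the constants before that choice do not depend on it. Put $T=d+q\ell$, $t_n=t_0+n\theta$, and
$$\Delta=1-\mathbf EV^{1/2}(t_T),\qquad B_n=\Big(\sum_{J_k\subset[t_0,t_n)}e_k^2\Big)^{1/2},\qquad F_n(\lambda)=\mathbf E\min(B_n^2,\lambda).$$
Let $\mathcal D=\int_{t_0}^{t_T}(1-P1)|u|^2$. By (2.4), $V(t_T)=1+\mathcal M-\mathcal D$, where $\mathcal M=2\int_{t_0}^{t_T}z_1u\cdot dw$. Hence
$$2\Delta=\mathbf E\big(V^{1/2}(t_T)-1\big)^2+\mathbf E\mathcal D.\tag{2.7}$$

*Step 1: $F_T(1)\le C\Delta$.* The cells on which $P1<1/4$ throughout contribute at most $\mathbf E\sum e_k\le\frac43\mathbf E\mathcal D$. By Lemma 2.2 with $\psi=1$ and Lemma 2.3, the other cells contribute at most $C\mathbf E\min(\mathcal M^2,|\mathcal M|)$. Now use $\min((V-1)^2,|V-1|)\le9(V^{1/2}-1)^2$ and (2.7).

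*Step 2: a tail estimate.* Let $\zeta$ be the first $t$ with $\sum_k(\int_{J_k\cap[0,t]}|u|^2)^2=1$, or $t_T$ if that is earlier. Then $(B_T-1)_+\le\int_\zeta^{t_T}|u|^2$. Since $V$ and $V^{1/2}$ are supermartingales, $\mathbf E(V^{1/2}(\zeta)-1)^2\le2\Delta$. By (2.5), Lemma 2.1 and $V\le2+2(V^{1/2}-1)^2$,
$$\mathbf E(B_T-1)_+\le LT\,\mathbf E[V(\zeta);\zeta<t_T]\le2LT\big(F_T(1)+2\Delta\big)\le CT\Delta .$$

Fix $n\le T$ and $0<\lambda\le1$. Let $X$ be the martingale on $[t_0,t_n]$ with coordinates $\mathbf E[e_k|\mathfrak F_t]$, $J_k\subset[t_0,t_n)$. Its terminal norm is $B_n$, and $\min(B_n^2,\lambda B_n)\le\min(B_n^2,\lambda)+\lambda(B_n-1)_+$. So Lemma 2.3(a) gives
$$\mathbf E\min(|X_0|^2+\langle X\rangle,\lambda^2)\le4F_n(\lambda)+CT\lambda\Delta.\tag{2.8}$$

*Step 3: a lower bound for $\langle X\rangle$.* Let $\kappa(s)$ be the probability that the chain started at $s$ is killed at a point before $t_T$. Then $\int|f|^2\kappa=\mathbf E\mathcal D$. Call a cell of $[t_0,t_T)$ *bad* if $\kappa>1/4$ throughout it, and *good* otherwise. By the strong Markov property, the chain started at $s$ hits a bad cell with probability at most $4\kappa(s)$. Hence
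$$\mathbf E\sum_{\rm bad}e_k\le4LT\,\mathbf E\mathcal D\le8LT\Delta.\tag{2.9}$$

Let $n\ge\ell$, and let $J_k\subset\Pi_i\cap[t_0,t_{n-\ell})$ be good. Choose $s_*\in J_k$ with $\kappa(s_*)\le1/4$. For $1\le j\le\ell$, the chain started at $s_*$ visits $\Pi_{i+j}$ with probability at least $1/2$, by part 2 of Lemma 2.1. By part 3, there is a union $W_j$ of at most $Cj$ cells of $\Pi_{i+j}$ such that $\psi_j=U1_{W_j}$ satisfies
$$P\psi_j(s_*)=\psi_j(s_*)\ge1/4,\qquad\psi_j\le L.$$

By (2.4) and (2.5), the sum of the coordinates of $X$ that belong to $W_j$ has differential $2z_{\psi_j}u\cdot dw$. The $W_j$ are disjoint, so the Cauchy–Schwarz inequality shows that $\langle X\rangle$ increases on $J_k$ by at least $c\Gamma\xi_k$, where
$$\Gamma=\sum_{j=1}^\ell\frac1j,\qquad\xi_k=\frac1\Gamma\sum_{j=1}^\ell\frac1j\int_{J_k}z_{\psi_j}^2|u|^2 .$$
By Lemma 2.2 and concavity of the minimum, these $\xi_k$ satisfy the hypothesis of Lemma 2.3(b). Apply that lemma and (2.8) to the good cells, and (2.9) to the bad ones. This gives
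$$\Gamma F_{n-\ell}(\lambda^2/\Gamma)\le C_1F_n(\lambda)+C\sqrt\Gamma\,T\lambda\Delta .$$
The harmonic series diverges, so $\ell$ can be fixed with $\Gamma\ge2C_1$. Then
$$F_n(\lambda)\ge2F_{n-\ell}(\lambda^2/\Gamma)-CT\lambda\Delta.\tag{2.10}$$

*Step 4: iteration.* Put $\lambda_0=2^{-q}/T$ and $\lambda_{i+1}=\lambda_i^2/\Gamma$. Applying (2.10) $q$ times gives $F_T(\lambda_0)\ge2^qF_d(\lambda_q)-C\Delta$. Since $\mathbf Ee_k\ge\|f\|^2_{L^2(J_k)}$, inequality (2.8) with $n=d$ gives
$$4F_d(\lambda_q)\ge\min(I,\lambda_q^2)-C2^{-q}\Delta .$$
Together with Step 1, this proves the lemma with $\lambda_*=\lambda_q^2$. ∎

*Proof of Theorem 2.1.* Let $N$ be a large integer and $R=N^{1/m}$. A *block* is a set of the form $(a+D_R)\cap\Pi_i$. First let $f$ be supported in such a block, with $\|f\|_2=1$. Put $t_n=(i+n)\theta$ and $f_n=u^{t_n}1_{[t_n,\infty)}$. For integers $0\le n\le N$, $d\ge0$, $A\ge1$ define
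$$W(n,d,A)=\Pi_{i+n+d}\cap\big(a+c_{n+d}+D_{3A(d+1)R}\big),\qquad W(n,d,0)=\varnothing .$$
This set meets at most $C(A(d+1))^mN$ cells and is covered by $C(A(d+1))^3$ blocks. Note that $R+A(n+d+1)^{1/m}\le3A(d+1)R$ and $\mathbf E|f_n|^2\le\mathbf E|u|^2$. So parts 2 and 3 of Lemma 2.1 give, for all $A\ge0$,
$$\mathbf E\int_{\Pi_{i+n+d}\setminus W(n,d,A)}|f_n|^2\le\min(4^{-d},Ce^{-cA})\le Ce^{-c'(A+d)},\tag{2.11}$$
with constants independent of $N$.

*Step 1: for each $\eta\in(0,1)$ there is an $N$, independent of the delays, with $\mathbf E\|f_N\|_2\le\eta$.* By (2.11) there are $d_0,A_0$, depending on $\eta$, such that the sets $W_n=\bigcup_{d<d_0}W(n,d,A_0)$ satisfy
$$\mathbf E\int_{W_n^c}|f_n|^2\le\eta^2/8,\qquad0\le n\le N.$$
Each $W_n$ meets at most $C_\eta N$ cells. Let $E_n$ be the event that $f_n\ne0$ and at least half of $\int|f_n|^2$ lies in $W_n$. Then $\mathbf E[\|f_n\|_2;E_n^c]\le\eta/2$. On $E_n$ the normalized $f_n$ has $I\ge1/(4C_\eta N)$ in Lemma 2.4 with $d=d_0$.

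Put $b=\log(2/\eta)$. Choose $q$ so that $T=d_0+q\ell$ satisfies $c2^q\ge4C_\eta bT$, where $c$ is the constant of Lemma 2.4. Then choose a multiple $N$ of $T$ with $N\ge bT$ and $1/(4C_\eta N)\le\lambda_*(d_0,q)$. Lemma 2.4, applied conditionally on $\mathfrak F_{t_n}$, and the supermartingale property on $E_n^c$ give
$$\mathbf E\|f_{n+T}\|_2\le\Big(1-\frac{bT}N\Big)\mathbf E\|f_n\|_2+\frac{bT}N\cdot\frac\eta2 .$$
After $N/T$ steps, $\mathbf E\|f_N\|_2\le e^{-b}+\eta/2=\eta$.

*Step 2: forcing in a block.* Split each set $W(N,d,A+1)\setminus W(N,d,A)$ into at most $C(A+1)^3(d+1)^3$ subsets of blocks. This gives a deterministic partition $\{Q\}$ of $[t_N,\infty)$. By (2.11) and Step 1,
$$\sum_Q\mathbf E\|f_N1_Q\|_2\le C\sum_{d,A\ge0}(A+1)^3(d+1)^3\min\big(\eta,Ce^{-c(A+d)}\big)\le\frac12$$
for a small constant $\eta$. Fix this $\eta$ and the corresponding $N$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
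$$\|u1_{[0,t_N)}\|_*\le CN\sum_{A\ge0}\big((A+1)^mN\big)^{1/2}e^{-cA}\le C .$$
For a finite horizon $t^*$, let $\Lambda<\infty$ be the supremum of $\|u1_{[0,t^*]}\|_*$ over all blocks and all unit $f$ supported in them. Restart the equation at $t_N$ and use linearity. This gives $\Lambda\le C+\Lambda/2$, so $\Lambda\le2C$ for every $t^*$.

*Step 3: general forcing.* By linearity it suffices to treat an adapted $f$ supported in one cell $J_k$. Inequality (2.6) gives $\mathbf E\|u\|_{L^2(J_k)}\le2\mathbf E\|f\|_{L^2(J_k)}$. After $J_k$ the forcing is $\mathcal K(u1_{J_k})$. It is measurable at the end of $J_k$, and by (2.3) its norm $\|\cdot\|_*$ is at most $C\|f\|_*$. Split it over cells, each of which lies in a block, and apply Step 2 conditionally. ∎

## 3. Stability in probability beyond the mean square threshold

The estimate of Theorem 2.1 survives small perturbations. This allows us both to increase the noise and to add the nonlinearity.

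**Theorem 3.1.** *Let (1.2) hold, and let either*

* *(a) $m=1$ and $|\sigma_1(t)|\le\bar\sigma$, or*
* *(b) $m\le2$ and the coefficients be constant.*

*There is $\varepsilon_0>0$, depending only on the drift and, in case (a), on $\bar\sigma$, such that the zero solution of (1.1) is stable in probability whenever $\rho\le1+\varepsilon_0$.*

*Moreover, there are $C$ and $\varepsilon_1>0$, independent of the noise delays, such that $\|\phi\|_0\le\delta_0<\varepsilon\le\varepsilon_1$ a.s. implies*
$$\mathbf P\Big\{\sup_{t\ge0}|x(t)|<\varepsilon,\ \lim_{t\to\infty}x(t)=0\Big\}\ge1-C(1+H)\frac{\delta_0}\varepsilon.\tag{3.1}$$

*Proof.* All operators are causal, so norms may first be taken on a finite horizon, where they are finite. If $\|(I-\mathcal K_0)^{-1}\|\le C$ and $\|\mathcal K-\mathcal K_0\|\le1/(2C)$ in the norm $\|\cdot\|_*$, then $\|(I-\mathcal K)^{-1}\|\le2C$. Take $\mathcal K_0=\mathcal K/\max(1,\sqrt\rho)$. By (2.3), Theorem 2.1 then extends to $\rho\le1+\varepsilon_0$ in cases (A) and (B).

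In case (b), the inequality $\rho\le2$ bounds the $\sigma_j$ in terms of the drift. For $m=2$ order the delays so that $\tau_1\ge\tau_2$. It remains to treat $\sigma_1^2<p(\sigma_1^2+\sigma_2^2)$. Let $\mathcal K_0$ have the kernel $(0,K_2)$. The equation $u=f+\mathcal K_0u$ gives $u_1=f_1$ and a one-noise equation for $u_2$ with the forcing $f_2+\int K_2f_1dw_1$. So $(I-\mathcal K_0)^{-1}$ is bounded independently of $p$, while $\|\mathcal K-\mathcal K_0\|\le C\sqrt p$. Fix $p$ small, and then $\varepsilon_0$. In all cases we obtain
$$\|u\|_*\le C\|f\|_*\qquad\text{for }\rho\le1+\varepsilon_0.\tag{3.2}$$

Now switch $g$ off when $|x|$ first reaches $\varepsilon$, and call the resulting term $\tilde g$. It suffices to prove (3.1) for this modified solution. We have
$$\mathbf E\int|\tilde g|\,dt\le\varepsilon^{\alpha-1}G\,(H\delta_0+\|x\|_*).$$
By (2.1), (1.2), (2.3) and (3.2),
$$\|x\|_*+\|u\|_*\le C(1+H)\delta_0+C\,\mathbf E\int|\tilde g|\,dt .$$
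If $\varepsilon_1^{\alpha-1}G$ is small, the last term is absorbed. Thus $\|x\|_*+\|u\|_*\le C(1+H)\delta_0$ on the whole half-line. Equation (1.1) and BDG give
$$\mathbf E\sup_{t\ge0}|x(t)|\le\delta_0+\mathbf E\int_0^\infty(|\mathcal A|+|\tilde g|)\,dt+C\,\mathbf E\|u\|_{L^2(0,\infty)}\le C(1+H)\delta_0 .$$
The same bounds show that $x(t)$ converges a.s. The limit is zero because $x$ is integrable. Markov's inequality gives (3.1). ∎

**Remark 3.1.** Theorem 3.1(a) contains the whole multi-condition of [17]. In the notation of that paper, its Corollary 3.1, and its Theorem 3.1 with $G>0$, give $F(t,\lambda)\le-\eta$ for some $\lambda,\eta>0$. Take the functional $V_1+V_2$ of [17] with the noise removed, and follow it along $r(\cdot,s)$. It starts from $e^{\lambda s}$ and stays nonnegative, so the estimate of its derivative in [17] yields
$$\int_s^\infty e^{\lambda(t-s)}\big(\eta+\sigma^2(t+\tau)\big)r^2(t,s)\,dt\le1 .$$
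This gives $\rho\le1$ and, because the coefficients are bounded, (1.2). For constant coefficients and $1<\rho\le1+\varepsilon_0$, the linear part is mean square unstable. No condition based on its mean square stability can cover this range.

**Remark 3.2.** For any $m$, the operator $\mathcal K$ has norm at most $\sqrt\rho$ in $L^2(\Omega\times\mathbb R_+)$. For $\rho<1$, repeat the absorption argument in this norm and apply Itô's formula to $x^2$. This gives the standard fact $\rho_*\ge1$. For $m\ge3$, the perturbation argument in the proof gives $\rho_*>1$ whenever all but two of the shares $p_j$ are small enough.

## 4. Instability in probability for long noise delays

From now on the coefficients are constant and $m$ is arbitrary. Replacing $w_j$ by $-w_j$ if necessary, assume $\sigma_j<0$. Constants may now depend on the drift and on the $\sigma_j$. Put $\bar r=r/\|r\|_2$, $q=\bar r^2$, and
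$$\hat v(\xi)=\int v(t)e^{i\xi t}dt,\qquad\Psi(s,\xi)=\int\bar r(t)\bar r(t+s)e^{i\xi t}dt .$$
A pair of bounded nonnegative functions $(\chi,\mu)$ is called *admissible* if, for all $\xi$ and all integrable $v\ge0$,
$$\iint v(s)v(s')|\Psi(s-s',\xi)|^2ds\,ds'\le\chi(\xi)\int|\hat v(\xi')|^2\mu(\xi')\,d\xi'.\tag{4.1}$$
For $\nu\in\mathbb N_0^m$ let $p(\nu)=|\nu|!\prod_jp_j^{\nu_j}/\nu_j!$, and put $p(\nu)=0$ for other integer vectors. Define $\pi_n=\sum_{|\nu|=n}p(\nu)^2$ and consider the condition
$$\Xi=\sum_{n\ge1}\Xi_n\le1,\qquad\Xi_n=2\pi_n\int\chi\,\mu\,|\hat q|^{2n-2}d\xi.\tag{4.2}$$

**Theorem 4.1.** *Let the coefficients be constant and let (1.2) hold. Suppose that either*

* *(a) $\rho>2e^{\gamma_E}$, or*
* *(b) $\rho>1$ and some admissible pair satisfies (4.2).*

*Then for every $g$ and every sufficiently large integer $N$, the zero solution of (1.1) with the delays*
$$\tau_j=2N^3(N^m+N^{j-1}),\qquad j=1,\dots,m,\tag{4.3}$$
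*is not stable in probability. More precisely, for each $\eta>0$ there is $\varepsilon>0$ such that every solution with a deterministic initial function, $0<\|\phi\|_0<\varepsilon$, leaves $(-\varepsilon,\varepsilon)$ with probability at least $1-\eta$.*

In particular, $\rho_*\le2e^{\gamma_E}$ always, and $\rho_*=1$ under (4.2).

The proof uses a Gaussian inequality. Let $Y\not\equiv0$ be a Gaussian vector in a separable Hilbert space, not necessarily centered, and let $\mathcal N$ be a standard normal variable. Then
$$\mathbf E\|Y\|^{-\vartheta}\le\mathbf E|\mathcal N|^{-\vartheta}\,(\mathbf E\|Y\|^2)^{-\vartheta/2},\qquad0<\vartheta<1.\tag{4.4}$$
Indeed, take independent coordinates with means $m_i$ and variances $\lambda_i$. Using $e^y\ge1+y$ we get
$$(\mathbf Ee^{-t\|Y\|^2})^{-2}=\prod_i(1+2t\lambda_i)\exp\frac{2tm_i^2}{1+2t\lambda_i}\ge1+2t\,\mathbf E\|Y\|^2 .$$
Integrating the resulting bound for $\mathbf Ee^{-t\|Y\|^2}$ against $t^{\vartheta/2-1}dt$ gives (4.4).

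Next we introduce a lattice model. Let $w^\nu$, $\nu\in\mathbb N_0^m$, be independent copies of $w$. Let $f$ be a deterministic $\mathbb R^m$-valued function supported in $[0,1]$, with $\|f\|_2=1$. Define recursively
$$y_\nu(t)=\int\bar r(t-s)\,f_\nu(s)\cdot dw^\nu(s),\qquad f_0=f,\qquad f_\nu=\big(\sqrt{p_j}\,y_{\nu-\mathbf e_j}\big)_{j=1}^m\quad(\nu\ne0).$$
Here $\mathbf e_j$ are the unit vectors, and $y_\nu=0$ outside $\mathbb N_0^m$. Put $Z_n=\sum_{|\nu|=n}\int y_\nu^2$. Given the lower levels, the processes $y_\nu$ with $|\nu|=n$ are independent and centered Gaussian. The sequence $Z_n$ is a martingale with mean one.

**Lemma 4.1.** *Under (a) or (b) there are $\kappa,c>0$ such that $\mathbf P\{\rho^nZ_n\ge e^{\kappa n}\}\ge cn^{-2}$ for all large $n$, uniformly in $f$.*

*Proof.* (a) By (4.4), $\mathbf EZ_n^{-\vartheta/2}\le(\mathbf E|\mathcal N|^{-\vartheta})^{n+1}$. As $\vartheta\to0$,
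$$(\mathbf E|\mathcal N|^{-\vartheta})^{2/\vartheta}\to e^{-\mathbf E\log\mathcal N^2}=2e^{\gamma_E}<\rho .$$
Markov's inequality with small $\vartheta$ and $\kappa$ gives the claim.

(b) Put $v_\nu=|f_\nu|^2$ and $\eta_\nu=\widehat{y_\nu^2}-\hat q\,\hat v_\nu$. Given the lower levels, $\eta_\nu(\xi)$ has mean zero. By Wick's formula its conditional second absolute moment is twice the left side of (4.1) with $v=v_\nu$. For $|\nu|=n\ge1$, iteration of $v_\nu=\sum_jp_jy_{\nu-\mathbf e_j}^2$ gives
$$\hat v_\nu=p(\nu)\,\hat q^{\,n-1}\widehat{y_0^2}+\sum_{1\le|\nu'|<n}p(\nu-\nu')\,\hat q^{\,n-|\nu'|-1}\eta_{\nu'} .$$
For each $\xi$ the summands are orthogonal in $L^2(\Omega)$. Also, $\mathbf E\int|\widehat{y_0^2}|^2=2\pi\mathbf E\int y_0^4\le6\pi\|q\|_\infty$. So the numbers $Q_n=\sum_{|\nu|=n}\mathbf E\int|\hat v_\nu|^2\mu$ satisfy
$$Q_n\le C+\sum_{i=1}^{n-1}\Xi_{n-i}Q_i .$$
By (4.2), $Q_n\le Cn$. Since $Z_n=Z_0+\sum_{1\le|\nu|\le n}\eta_\nu(0)$, we obtain $\mathbf EZ_n^2\le3+2\chi(0)\sum_{i=1}^nQ_i\le Cn^2$. The Paley–Zygmund inequality gives $\mathbf P\{Z_n\ge1/2\}\ge cn^{-2}$, and $\rho>1$. ∎

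Take the delays (4.3), with $N$ so large that $H=\tau_m$. Put $\tau=2N^{m+3}$, so that $\tau<\tau_j$ and $H+1\le2\tau$. Use the norm $\|\varphi\|^2=\varphi^2(0)+\int_{-H}^0\varphi^2$.

**Lemma 4.2.** *Let $g=0$ and let (a) or (b) hold. There are $\vartheta\in(0,1/4]$ and $\epsilon_N\to0$ with the following property. For each deterministic $\phi\ne0$ there is an integer $T(\phi)\in[N\tau,(N+2)\tau]$, measurable in $\phi$, such that*
$$\mathbf E\|x_{T(\phi)}\|^{-\vartheta}\le\epsilon_N\|\phi\|^{-\vartheta}.$$

*Proof.* Let $\|\phi\|=1$.

*Step 1: isolating one source.* For $t\in[0,1]$ we have $|\phi(0)|\le|x^0(t)|+C\|x^0\|_{L^2[-H,1]}$. Hence $\|x^0\|_{L^2[-H,1]}\ge c$. So there is a least integer $k\in[0,H]$ for which $\mathbf Eu_m=|\sigma_m|x^0(\cdot-H)$ has norm at least $cH^{-1/2}$ in $L^2[k,k+1]$. The process $u$ is Gaussian on $[0,2\tau]$, so by symmetry
$$\mathbf P\{\|u\|_{L^2[k,k+1]}\ge cH^{-1/2}\}\ge1/2.\tag{4.5}$$
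Put $T=k+N\tau$.

Reverse the sign of the increments of $w$ on $[k,k+1]$, and let $x^-$ be the new solution. It has the same law as $x$. The restriction of $u$ to $[0,k+1]$ is $\mathfrak F_k$-measurable and does not change. So $X=(x-x^-)/2$ vanishes before $k$ and satisfies
$$X(t)=\int_k^{k+1}r(t-s)\,u(s)\cdot dw(s)+\sum_j|\sigma_j|\int_k^tr(t-s)X(s-\tau_j)\,dw_j(s).$$
Moreover, $\mathbf P\{\|x_T\|\ge b\}\ge\frac12\mathbf P\{\|X_T\|\ge b\}$ for every $b$.

*Step 2: comparison with the lattice model.* Condition on $\mathfrak F_k$ and work on the event in (4.5). Shift time by $k$ and normalize $u1_{[k,k+1]}$ to a unit function $f$. Write $X=\sum_{n\ge0}X^{(n)}$ for the Picard expansion. The term $X^{(n)}$ vanishes before $n\tau$, so only $n<N$ matter.

Let a prime denote replacement of $r$ by $r1_{[0,N^2]}$, and of $\bar r$ by $\bar r1_{[0,N^2]}$. By the Itô isometry and (1.2),
$$\rho^{-n}\,\mathbf E\int\big(X^{(n)}-X'^{(n)}\big)^2+\mathbf E\sum_{|\nu|=n}\int(y_\nu-y'_\nu)^2\le C(n+1)e^{-2\gamma N^2}.\tag{4.6}$$

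Split $X'^{(n)}$ according to the numbers $\nu_j$ of uses of each delay. The piece with index $\nu$, and the integrand of its last stochastic integral, are supported in
$$2N^3\Big(nN^m+\sum_j\nu_jN^{j-1}\Big)+[0,1+N^3].$$
For $n<N$ the $\nu_j$ are digits in base $N$. So these intervals are pairwise disjoint, and those of level $n$ lie in $[n\tau,(n+1)\tau)$. The increments of $w$ on them are independent. Therefore the shifted pieces have the joint law of the processes $\|r\|_2\rho^{|\nu|/2}y'_\nu$.

In particular, $\int_{(N-1)\tau}^{N\tau}X'^2$ has the law of $\|r\|_2^2\rho^{N-1}Z'_{N-1}$. The errors (4.6) decay faster than any exponential in $N$, and $H$ is polynomial in $N$. So Lemma 4.1 and Step 1 give, for large $N$,
$$\mathbf P\{\|x_T\|\ge e^{\kappa N/3}\}\ge cN^{-2}.\tag{4.7}$$

*Step 3: concentration.* Split $[0,T]$ into at most $N+2$ intervals of length at most $\tau$. The segment $x_T$ is a finite sum of iterated Itô integrals in which successive integration times differ by more than $\tau$. Hence $x_T$ is conditionally Gaussian, given the increments of $w$ outside any one of these intervals.

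For $\epsilon>0$ put $\Lambda=\frac12\log(\|x_T\|^2+\epsilon^2)$. Let $\Lambda'$ be its value after resampling the increments on one interval. Apply (4.4) and Jensen's inequality to the conditionally Gaussian vector $(x_T,\epsilon)$. They show that the conditional mean of $e^{|\Lambda-\Lambda'|/2}$ is at most $2\mathbf E|\mathcal N|^{-1/2}$.

By Jensen's inequality the same conditional bound holds for the martingale differences of $\Lambda$ along these intervals. Thus $\mathbf Ee^{\pm\vartheta(\Lambda-\mathbf E\Lambda)}\le e^{C\vartheta^2N}$ for $0<\vartheta\le1/4$. With (4.7),
$$\mathbf Ee^{-\vartheta\Lambda}\le\frac{e^{2C\vartheta^2N}}{\mathbf Ee^{\vartheta\Lambda}}\le C'N^2\exp\Big(2C\vartheta^2N-\frac{\vartheta\kappa N}3\Big).$$
Fix $\vartheta$ small and let $\epsilon\to0$. ∎

*Proof of Theorem 4.1.* Switch $g$ off when $|x|$ first reaches $1$. We may then assume $\alpha\le2$. Put $T_0=0$ and $T_{n+1}=T_n+T(x_{T_n})$, with $T(0)=N\tau$. Let $Y_n=\|x_{T_n}\|$, and let the subscript $n$ on $\mathbf E$ and $\mathbf P$ denote conditioning on $\mathfrak F_{T_n}$.

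Let $\tilde x$ solve the linear equation from the state $x_{T_n}$. Put $\tilde Y_n=\|\tilde x_{T_{n+1}}\|$ and $d_n=\|x_{T_{n+1}}-\tilde x_{T_{n+1}}\|$. The modified equation has linear growth, so BDG and Gronwall's lemma give $\mathbf E_n\sup_{[T_n,T_{n+1}]}|x|^4\le C_NY_n^4$. By Hölder's inequality, the integral of $|g|$ over this interval is at most $C_N(Y_n^\alpha+\sup|x|^\alpha)$. Another use of Gronwall's lemma gives $\mathbf E_nd_n^2\le C_NY_n^{2\alpha}$.

Let $E_n=\{d_n\le\tilde Y_n/2\}$ and $\beta=\vartheta(\alpha-1)/2$. If $Y_n>0$, then Lemma 4.2 and the Cauchy–Schwarz inequality give
$$\mathbf P_n(E_n^c)\le\mathbf E_n(2d_n/\tilde Y_n)^{\vartheta/2}\le C_NY_n^\beta.\tag{4.8}$$
On $E_n$ we have $Y_{n+1}\ge\tilde Y_n/2$.

Take $N$ so large that $\epsilon_N\le1/4$ and, by Lemma 4.2, $\mathbf P_n\{\tilde Y_n<2\cdot4^{1/\beta}Y_n\}\le1/4$. Take $b\in(0,1)$ with $C_Nb^\beta\le1/4$. If $0<Y_n<b$, then $Y_{n+1}^\beta\ge4Y_n^\beta$ with conditional probability at least $1/2$. Therefore
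$$\mathbf E_n\min(Y_{n+1}^\beta,4b^\beta)\ge2Y_n^\beta.\tag{4.9}$$

Let $0<Y_0<b$, and let $n_*$ be the first $n\ge1$ such that $Y_n\ge b$ or $E_{n-1}$ fails. By Lemma 4.2, $\mathbf E[Y_n^{-\vartheta};n<n_*]\le2^{-n}Y_0^{-\vartheta}$. Since $Y_n<b$ for $n<n_*$, this shows that $n_*<\infty$ a.s. Summing (4.9) gives $\mathbf E\sum_{n<n_*}Y_n^\beta\le4b^\beta$. By (4.8), it follows that $Y_{n_*}\ge b$ with probability at least $1-4C_Nb^\beta$. It remains to choose $b$ small and put $\varepsilon=b/\sqrt{1+H}$. ∎

## 5. Particular cases of condition (4.2)

Let the intensities be equal, so that $p_j=1/m$. Then
$$\pi_n=\mathbf E\Big|\frac1m\sum_{j=1}^me^{i\Theta_j}\Big|^{2n},$$
where the $\Theta_j$ are independent and uniform on $[0,2\pi]$. So $\pi_n$ is nonincreasing in $n$. It is also nonincreasing in $m$, by Jensen's inequality applied to the averages that omit one term.

**Corollary 5.1.** *If the coefficients are constant, the intensities are equal and $m\ge5$, then $\rho_*=1$ for every drift satisfying (1.2) and every $g$.*

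*Proof.* By Young's inequality and Plancherel's theorem, the pair $\chi(\xi)=\int|\Psi(s,\xi)|^2ds$, $\mu=1/(2\pi)$ is admissible, and $\int\chi\mu=1$. Hence $\Xi\le2\sum_{n\ge1}\pi_n$, and it suffices to take $m=5$. The numbers $25^n\pi_n$ for $n=1,\dots,8$ are
$$5,\quad45,\quad545,\quad7885,\quad127905,\quad2241225,\quad41467725,\quad798562125 .$$
Thus $\sum_{n=1}^8\pi_n<0.3614$ and $\sum_{n=9}^{19}\pi_n\le11\pi_8<0.0576$. By Stirling's bounds,
$$\pi_{5k}\le\max_{|\nu|=5k}p(\nu)=\frac{(5k)!}{(k!)^5\,5^{5k}}\le\frac{\sqrt5}{4\pi^2k^2}.$$
So $\sum_{n\ge20}\pi_n\le5\sum_{k\ge4}\pi_{5k}<0.0804$. The total is less than $1/2$. ∎

For fewer noises a finer pair is needed. Note that (4.1) holds if $\mu$ is integrable and
$$|\Psi(s,\xi)|^2\le\chi(\xi)\int e^{i\xi's}\mu(\xi')\,d\xi'.\tag{5.1}$$
For $\epsilon>0$ put $L_0(\xi)=\epsilon^2/(\epsilon^2+\xi^2)$. Then
$$\frac1{\pi\epsilon}\int e^{i\xi s}L_0\,d\xi=e^{-\epsilon|s|},\qquad\frac1{\pi\epsilon}\int L_0^{n+1}d\xi=\binom{2n}n4^{-n}=:B_n .$$
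The product $B_n\pi_n$ is the probability that the simple random walk on $\mathbb Z^m$ is at its starting point after $2n$ steps. So $\sum_{n\ge1}B_n\pi_n=G_m-1$, where $G_m$ is the expected number of visits to that point. The classical values are $G_3=1.516\ldots$ and $G_4=1.239\ldots$; see [13].

**Example 5.1.** Let $\mathcal A=ax(t)$, $a>0$, and $|\sigma_j|=\sigma$. Then $\rho=m\sigma^2/(2a)$. With $\epsilon=2a$ we have $|\Psi(s,\xi)|^2=e^{-\epsilon|s|}L_0(\xi)$ and $|\hat q|^2=L_0$. The pair $\chi=L_0$, $\mu=L_0/(\pi\epsilon)$ gives
$$\Xi=2(G_m-1).$$
So for $m\ge4$ the threshold of stability in probability for all noise delays is exactly $m\sigma^2=2a$. For $m\le2$ it is strictly larger, by Theorem 3.1. For $m=3$ we get $\Xi=1.03\ldots$, and this pair narrowly fails (4.2).

**Example 5.2.** Let $\mathcal A=ax(t-h)$, $0<ah<\pi/2$, and $|\sigma_j|=\sigma$. By [10],
$$\rho=m\sigma^2\,\frac{1+\sin ah}{2a\cos ah}.$$
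We show that **$\rho_*=1$ for all $m\ge3$ if $ah$ is close enough to $\pi/2$.** It suffices to verify (4.2) for $m=3$ and, after rescaling time, for $h=1$.

Let $a\uparrow\pi/2$. The rightmost roots of $z+ae^{-z}=0$ are simple and equal $-\epsilon/2\pm i\omega$, with $\epsilon\downarrow0$ and $\omega\to\pi/2$. The other roots stay to the left of a fixed line in the open left half-plane. The residue expansion [9] gives, uniformly in $a$ near $\pi/2$ and $t\ge0$,
$$\bar r(t)=\sqrt{2\epsilon}\,(1+O(\epsilon))\big(e^{-\epsilon t/2}\cos(\omega t+\varphi)+O(e^{-\gamma_1t})\big),\qquad\gamma_1>0 .$$
Put $L_\pm(\xi)=L_0(\xi\pm2\omega)$. The product of any two different functions among $L_0,L_+,L_-$ is uniformly $O(\epsilon^2)$. So direct integration gives, uniformly in $s$ and $\xi$,
$$|\Psi(s,\xi)|^2=e^{-\epsilon|s|}\Big(L_0\cos^2\omega s+\tfrac14(L_++L_-)+O(\epsilon)\Big).$$
Both $\cos^2\omega s$ and $1/2$ are at most $\frac34+\frac14\cos2\omega s$. Hence (5.1) holds with
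$$\chi=L_0+\tfrac12(L_++L_-)+C\epsilon,\qquad\mu=\frac1{\pi\epsilon}\Big(\tfrac34L_0+\tfrac18(L_++L_-)\Big).$$
Since $|\hat q|^2=|\Psi(0,\cdot)|^2$, for each fixed $n\ge1$
$$\int\chi\,\mu\,|\hat q|^{2n-2}d\xi\ \longrightarrow\ \Big(\frac34+\frac18\,4^{1-n}\Big)B_n\le\frac78B_n .$$

To pass to the limit in the series, use the bound $\|q^{*k}\|_\infty\le\sqrt{2/k}\,\|q\|_\infty$, valid for every bounded probability density [3]. Here $\|q\|_\infty\le C\epsilon$ and $\chi\mu\le C/\epsilon$. By Plancherel's theorem, for $n\ge2$ the integral is at most $C\epsilon^{-1}\|q^{*(n-1)}\|_\infty\le CB_n$. Dominated convergence now gives
$$\limsup_{a\uparrow\pi/2}\Xi\le\frac74\,(G_3-1)<0.91,$$
and Theorem 4.1 applies.

## 6. Conclusions

For constant coefficients, the mean square condition can lose at most a factor $2e^{\gamma_E}$ in the total noise variance when stability in probability is required for all noise delays. With one or two noises it always loses something. With five or more noises of equal intensity its threshold is exact, and three such noises already suffice for some drifts. For the one-noise equation of [17], the improvement also holds with bounded time varying coefficients.

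Several questions are left open. The proof gives no useful numerical value of $\varepsilon_0$, and it does not cover two noises with time varying coefficients. When $\rho_*=1$, stability at $\rho=1$ itself is not decided. For three or four equal noises the threshold is found only for the drifts of Section 5. In particular, the case of three noises and the drift $ax(t)$ is not settled.
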